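# A sharp trade-off between accuracy and stability for recursive Laplace transform inversion on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract** Walker's recursive method for inverting the Laplace transform of a probability distribution draws its nodes at random. Since the transform is known, the nodes and weights could be chosen in any way at all, and we determine what this freedom is worth. Let the starting density be positive and continuous on a compact interval in $(0,\infty)$, and let the log ratio of the target to it be Hölder of non-integer order $s$. If every iterate must stay within Kullback–Leibler divergence $D\ge3$ of the target, the best worst-case $L_1$ error after $n$ steps has exact order $\min\{D\log n,\sqrt{n\log n}\}^{-s}$. The best worst-case rate for a convergent recursion is $(\log n)^{-s}$, whereas a recursion planned for one fixed $n$ attains $(n\log n)^{-s/2}$. A polynomial rate along the whole sequence forces the log ratio to be analytic inside the interval. The lower bounds also hold on the half line.

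**Keywords** Recursive estimation · Lower bounds · Stability · Polynomial approximation

## 1 Introduction

Many distributions on $(0,\infty)$ are accessible only through their Laplace transform
$$F(x)=\int_0^\infty e^{-xt}g(t)\,\mathrm dt .$$
The standard inversion formulas need not return a probability density. Walker (2017) proposed a method which always does. From a starting density $g_0$, it computes
$$g_i(t)=g_{i-1}(t)f_i(t),\qquad f_i(t)=1-w_i+w_i\frac{te^{-x_it}}{\int ue^{-x_iu}g_{i-1}(u)\,\mathrm du}.\tag{1}$$
The nodes $x_i$ are sampled independently from the density $-F'$, and the weights $w_i$ decrease to zero. We write $G$ and $G_i$ for the distributions with densities $g$ and $g_i$. Walker studies weak convergence of $G_n$, after noting that the polynomial rates in the literature do not cover his kernel.

The nodes in (1) are not data. The user manufactures them, and could instead take them from a quadrature rule, from a low discrepancy sequence, or by a greedy search. We therefore call any sequence of pairs $(x_i,w_i)\in(0,\infty)\times[0,1]$ a *design*, and we allow it to depend on $F$, and hence on $g$, in an arbitrary way. Our aim is to find the accuracy of the best design.

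The answer depends on how far the intermediate iterates may stray from the target. On a compact interval, $n$ steps which stay within divergence $D$ approximate Hölder targets to the same order as polynomials of degree
$$d(n,D)=\min\bigl\{D\log n,\ \sqrt{n\log n}\bigr\}.\tag{2}$$
So a polynomial rate is available, but for some targets only by passing through iterates which are wrong by a factor exponential in a power of $n$.

Section 2 reviews earlier work. Section 3 states the theorems and proves the two estimates behind the lower bounds. Section 4 outlines the optimal design and treats three of Walker's examples, and Sect. 5 contains the proofs of the theorems.

## 2 Current results

The recursion (1) is the predictive recursion of Newton (2002) with an exponential kernel. For independent nodes, consistency is studied by Tokdar et al. (2009) and Dixit and Martin (2021), and Flores (2026) gives a gradient flow interpretation. The polynomial rate of Martin and Tokdar (2009) concerns the fitted mixture, which here is the estimate of $-F'$; see Martin (2018, Theorem 1). For the mixing distribution itself, Martin (2012) obtains a polynomial rate when the support is finite. These are all upper bounds for sampled nodes. We know of no earlier bounds for freely chosen nodes.

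Logarithmic minimax rates for estimating $g$ from a sample from $-F'$ are given by Rebafka and Roueff (2015). Such bounds rest on two targets producing almost indistinguishable samples. They say nothing about a design, which may use $g$ itself. The obstruction we find lies in the form of the update.

A square root as the price of positivity is familiar. It occurs for polynomials with positive coefficients (Lorentz 1963) and for phase type distributions (Aldous and Shepp 1987), and Lemma 2 below is an estimate of this kind. Bochkina and Rousseau (2017) approximate Hölder densities by mixtures of gamma densities with arbitrary mixing weights. Walker shows that a gamma start makes $g_n$ a mixture of $2^n$ gamma densities. However, only $2n$ parameters are free, so general mixture approximations give no upper bound for (1).

Our construction borrows two ideas. One is to discretize a logarithmic potential by placing zeros at equal increments of mass, as in Totik (1994). The other is to stabilize a product by ordering its factors through repeated halving, as Lebedev and Finogenov (1971) did for Chebyshev iteration; see also Agarwal et al. (2021).

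## 3 New bounds

Fix $J=[\alpha,\beta]$ with $0<\alpha<\beta<\infty$, a positive continuous density $g_0$ on $J$, and a non-integer $s>0$. Let $\mathcal G^s$ be the set of densities $g=g_0e^{\phi}$ on $J$ with Hölder norm $\|\phi\|_{C^s(J)}\le1$; in particular $|\phi|\le1$. Write $\mathrm{KL}(g,h)=\int g\log(g/h)$. The integrals in (1) are taken to be exact. The letters $c,C$ denote positive constants which may change from line to line.

**Theorem 1** *There are constants $c,C$, depending only on $s,J,g_0$, and one target $g^\circ\in\mathcal G^s$, such that the following hold for all $n\ge2$ and $3\le D\le\infty$.*

*(a) Every $g\in\mathcal G^s$ has a design of length $n$ with*
$$\max_{i\le n}\sup_J|\log(g_i/g)|<D,\qquad \sup_J|\log(g_n/g)|\le C\,d(n,D)^{-s}.$$

*(b) Every design of length $n$ with $\max_{i\le n}\mathrm{KL}(g^\circ,g_i)\le D$ satisfies*
$$\|g_n-g^\circ\|_1\ge c\,d(n,D)^{-s}.$$

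Part (a) uses the stronger measure of both stability and error, and part (b) the weaker. The order is therefore exact for either choice.

**Theorem 2** *For infinite designs the following hold.*

*(a) Every $g\in\mathcal G^s$ has a design with $\sup_J|\log(g_n/g)|\le C(\log n)^{-s}$ for all $n\ge2$.*

*(b) Every design for which $G_n$ converges weakly to $G^\circ$ has $\liminf_n(\log n)^s\|g_n-g^\circ\|_1>0$.*

*(c) Let $g=g_0e^\phi$ be a density with $\phi$ continuous on $J$. If some design gives $\|g_n-g\|_1=O(n^{-\kappa})$ for some $\kappa>0$, then $\phi$ is real analytic on $(\alpha,\beta)$. If $\phi$ is real analytic on $[\alpha,\beta]$, such a design exists.*

The proofs of Theorem 1(b), Theorem 2(b) and the first half of Theorem 2(c) are local. These statements remain true with $J$ replaced by $(0,\infty)$, for example with a gamma start. In particular they apply to every sample path on which Walker's algorithm converges.

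Call $A+Bte^{-xt}$ a *factor* if $x>0$, $A,B\ge0$ and $A+B>0$. By (1),
$$P_n:=g_n/g_0=f_1\cdots f_n$$
is a product of factors, and so extends to an entire function. Conversely, any list of factors is produced by a design, up to normalizing constants. At step $i$ one takes $w_i=BI_i/(A+BI_i)$, where $I_i$ is the integral in (1).

We use the following classical facts about real polynomials of degree at most $d\ge1$ on a compact interval $I$; see DeVore and Lorentz (1993) and Borwein and Erdélyi (1995). The constants depend only on $I$ and $s$.

- *Jackson.* Each $h\in C^s(I)$ is within $C\|h\|_{C^s}d^{-s}$ of such a polynomial.
- *Bernstein.* If $h$ is real on $I$, and is analytic and bounded by $H$ within distance $\eta\le1$ of $I$, then on $I$ it is within $CH\eta^{-1}e^{-c\eta d}$ of such a polynomial. Conversely, uniform approximation at a geometric rate in $d$ implies analyticity on $I$.
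- *Coefficients.* If $|Q|\le1$ on $I$, the absolute values of the coefficients of $Q$ sum to at most $e^{Cd}$.
- *Remez.* If $|Q|\le1$ on $I$ outside a set of measure $\delta|I|$, with $\delta\le1/2$, then $|Q|\le e^{Cd\sqrt\delta}$ on $I$.

In the next two lemmas $g_0$ may be any density on $(0,\infty)$, and the design is arbitrary.

**Lemma 1** *Fix $r>0$, numbers $0<a_1<a_2<a_3$, and a compact interval $I\subset(a_3,\infty)$. Suppose $n\ge2$, $D\ge1$ and*
$$G_i\bigl((a_1,a_2)\bigr)\ge e^{-D},\qquad G_i\bigl((a_3,\infty)\bigr)\ge e^{-D}\qquad(0\le i\le n).\tag{3}$$
*Then, on $I$, $\log P_n$ is within $n^{-r}$ of a polynomial of degree at most $CD\log(nD)$. Here $C$ depends only on $r,a_1,a_2,a_3,I$.*

*Proof* Let $U$ be the set of complex points within distance $\eta=c/D$ of $I$. Take $c\le1$ small enough that $\operatorname{Re}z\ge a_3$ on $U$. We show that each $f_i=A+Bze^{-xz}$ has positive real part on $U$.

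Since $\int f_i\,\mathrm dG_{i-1}=1$, the first condition in (3) gives a point of $[a_1,a_2]$ at which $f_i\le e^D$. Hence $B\le a_1^{-1}e^{D+xa_2}$, and
$$|Bze^{-xz}|\le a_1^{-1}|z|\,e^{D-x(\operatorname{Re}z-a_2)}.$$
Suppose $x\ge C_0D$ with $C_0$ large. Then this bound is at most $e^{-D}/4$, both on $U$ and on the real half line $[a_3,\infty)$. The second condition in (3) gives a point of that half line at which $f_i\ge e^{-D}$. So $A\ge3e^{-D}/4$, and $\operatorname{Re}f_i>0$ on $U$.

If instead $x<C_0D$, then $|\arg(ze^{-xz})|\le\eta(a_3^{-1}+x)<\pi/2$ on $U$ when $c$ is small. Again $\operatorname{Re}f_i>0$.

Thus $\log P_n=\sum\log f_i$ is analytic on $U$, with imaginary part bounded by $\pi n/2$. The gradient estimate for harmonic functions bounds its derivative by $Cn/\eta$ within distance $\eta/2$ of $I$. After subtracting a real constant, $\log P_n$ is bounded there by $CnD$. Bernstein's theorem completes the proof. □

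Suppose $G_n\to G$ weakly, and both $G$ and $G_0$ charge the two open intervals in (3). By the portmanteau theorem and the positivity of the factors, (3) then holds for all $i$ with one finite $D$.

**Lemma 2** *Fix $r>0$ and a compact interval $I\subset(0,\infty)$, on a neighbourhood of which $g_0$ is bounded away from zero. For $n\ge2$, the function $P_n$ is within $n^{-r}$ on $I$ of a polynomial of degree at most $C\sqrt{n\log n}$. Here $C$ depends only on $r,I,g_0$.*

*Proof* Since $A,B\ge0$, every factor satisfies $|f(t+\mathrm iy)|\le(1+y^2/t^2)^{1/2}f(t)$ for $t>0$. Put $\eta=c\sqrt{(\log n)/n}$ with $c$ small. For $|y|\le2\eta$ and $t$ in a fixed neighbourhood $I'$ of $I$, we obtain
$$|P_n(t+\mathrm iy)|\le nP_n(t).\tag{4}$$
Also $\int_{I'}P_n\le C$, because $g_0P_n$ is a density. The mean value inequality on discs of radius $\eta$ gives $|P_n|\le Cn/\eta$ within distance $\eta$ of $I$. Now apply Bernstein's theorem. □

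## 4 Illustrations

### 4.1 The design

For large $D$, the design in Theorem 1(a) uses a parameter $R$ of order $d(n,D)/\log n$. It is assembled as follows.

- Take $N$ copies of one factor $te^{-x_*t}$. These supply a reserve of concavity for $\log g_n$.
- Take about $N/R$ factors $1+e^{R\sigma_j}te^{-Rt}$. The logarithm of each is a rounded corner of width $1/R$. The positions $\sigma_j$ are chosen so that the corners cancel the reserve and leave the fine detail of $\phi$.
- If $R$ is at most of order $\log n$, add factors close to 1 to remove a boundary error.
- Order the corners by repeated halving, and interleave the lists evenly.

On $J$ the iterates depend continuously on the weights. Any weights equal to 0 or 1 in this design can therefore be moved into $(0,1)$ without affecting Theorem 1(a).

### 4.2 Examples

These examples are on $(0,\infty)$, and $e_n=\|g_n-g\|_1$.

*Example 1* Let $g$ be uniform on $(0,1)$, as in Walker's Example 3. His grid stops at $t=1$, which supplies the location of the jump. Suppose instead that $g_0$ is a gamma density. Then every design with $G_n\to G$ weakly has
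$$\liminf_n\,(\log n)^2e_n>0.$$

To see this, apply Lemma 1 with $a_j=j/10$ and $I=[1/2,2]$, and apply Bernstein's theorem to $\log g_0$. On $I$, $\log g_n$ is then within 1 of a polynomial $Q$ of degree at most $d=\lceil C\log n\rceil$. Suppose $e_n\le d^{-2}$. Then $|g_n-1|\le1/2$, and so $|Q|\le2$, on $[1/2,1]$ outside a set of measure $2d^{-2}$. The Remez inequality on $[1/2,1+d^{-2}]$ gives $|Q|\le C$ throughout that interval. Hence $g_n\ge c$ on $[1,1+d^{-2}]$, and $e_n\ge cd^{-2}$.

*Example 2* Walker's Example 1 has a gamma target, with $g/g_0$ proportional to $t^{1/2}e^{-2t}$. His Example 2 has a positive stable target of index $a=0.9$, with $g_0=(1+t)^{-2}$. The stable density is $t^{-1-a}$ times an entire function of $t^{-a}$ which is nonzero at 0 (Feller 1971, Sect. XVII.6). In both cases $g/g_0$ is analytic on the right half plane and has no zeros of large modulus there. We show that every design with at least one weight in $(0,1)$ has
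$$\sum_ne_n=\infty.$$
So even for these analytic targets, no such design has a rate $O(n^{-1-\epsilon})$.

Suppose the sum is finite, and put $\epsilon_i=e_{i-1}+e_i$. By averaging, there is $u=u_i\in[1,2]$ such that $|g_{i-1}-g|+|g_i-g|\le\epsilon_i$ at each of $u,u+1,u+2$. For large $i$, it follows that $f_i=1+O(\epsilon_i)$ at these points. So the function $k(t)=f_i(t)-(1-w_i)=Bte^{-xt}$ equals $w_i+O(\epsilon_i)$ at all three. But
$$k(u)k(u+2)=\{1-(u+1)^{-2}\}\,k(u+1)^2\le\tfrac89k(u+1)^2 .$$
Therefore $w_i=O(\epsilon_i)$ and $k(u)=O(\epsilon_i)$. This gives $|f_i(z)-1|\le C|z|\epsilon_i$ for $\operatorname{Re}z>2$.

The product $\prod f_i$ thus converges locally uniformly on that half plane. Its limit is $g/g_0$, which must vanish at every zero there of every factor. A factor with $A,B>0$ has infinitely many zeros, by Hadamard's theorem. They satisfy $Ae^{x\operatorname{Re}z}=B|z|$, so their real parts tend to $+\infty$. This is a contradiction.

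## 5 Proofs of the theorems

### 5.1 Lower bounds

**Lemma 3** *For a compact interval $I$ there is $b=b(s,I)$ with the following property. Let*
$$\phi(t)=\gamma+\epsilon\sum_{j\ge1}b^{-js}\cos(b^jt),\qquad 0<\epsilon\le1,\quad|\gamma|\le1.\tag{5}$$
*Then there is $c>0$ such that, for all large $d$,*
$$\int_I|P-e^\phi|\ge cd^{-s}$$
*whenever $P>0$ and either $P$ or $\log P$ is within $d^{-s-1}$ on $I$ of a polynomial of degree at most $d$.*

*Proof* We require $b\ge3$ and $b^s\ge9$. Choose $k$ with $b^{k-1}<d\le b^k=:\omega$, and let $\phi_k$ be (5) with the sum stopped at $j=k$.

Suppose $|\operatorname{Im}z|\le s\log\omega/(2\omega)$. Since $(\log x)/x$ decreases for $x\ge3$, we have $|\cos(b^jz)|\le b^{js/2}$ for $j\le k$, and hence $|\phi_k(z)|\le2$. By Bernstein's theorem, both $\phi_k$ and $e^{\phi_k}$ are within $O(\omega^{-s-1})$ of polynomials of degree at most $C_1\omega$. The constant $C_1\ge1$ depends only on $s$ and $I$. Now fix $b$ so that also $b|I|\ge8\pi C_1$.

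One of $P-e^{\phi_k}$ and $\log P-\phi_k$ is within $O(\omega^{-s-1})$ of a polynomial $Q$ of degree at most $C_1\omega$. The interval $I$ contains at least $|I|b\omega/(4\pi)\ge2C_1\omega$ disjoint periods of $\cos(b\omega t)$. On at least half of them, $Q$ does not change sign. Moreover,
$$\bigl|\phi-\phi_k-\epsilon(b\omega)^{-s}\cos(b\omega t)\bigr|\le\tfrac18\epsilon(b\omega)^{-s}.$$

On a period where $Q\le0$, we have $P\le e^{\phi_k}+O(\omega^{-s-1})$. On the third of that period where the cosine is at least $1/2$, we also have $e^\phi\ge e^{\phi_k}+c\omega^{-s}$. The case $Q\ge0$ is symmetric. So $|P-e^\phi|\ge c\omega^{-s}$ on a fixed fraction of $I$, and $\omega<bd$. □

*Proof of Theorems 1(b) and 2(b)* Choose $a_1,a_2,a_3$ and $I$ as in Lemma 1, all inside $(\alpha,\beta)$. The series (5) belongs to $C^s$ because $s$ is not an integer. Let $g^\circ=g_0e^\phi$, where $\gamma$ normalizes the density and $\epsilon$ is small enough that $\|\phi\|_{C^s}\le1$. For every set $S$,
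$$G^\circ(S)\log\{1/G_i(S)\}\le\mathrm{KL}(g^\circ,g_i)+\log2 .$$
So the hypothesis of Theorem 1(b) gives (3), with $CD$ in place of $D$.

Take $r=s+1$. Use Lemma 1 if $D\le\sqrt{n/\log n}$, and Lemma 2 otherwise. For $n\ge n_0$, with $n_0$ independent of $D$, Lemma 3 applies to $P_n$ with $d=\lceil Cd(n,D)\rceil\le n$. Since $g_0\ge c$ on $I$, this proves Theorem 1(b) for $n\ge n_0$. A shorter design can be padded to length $n_0$ with zero weights, which only changes the constant.

For Theorem 2(b), weak convergence gives (3) with a fixed $D$, and Lemmas 1 and 3 apply in the same way. □

*Proof of the first half of Theorem 2(c)* Assume $\kappa\le1$, and let $I\subset(\alpha,\beta)$ be any compact interval. Condition (3) holds with a fixed $D$. Lemma 1 gives polynomials $Q_k$ of degree at most $Ck$, with $|\log P_{2^k}-Q_k|\le2^{-k}$ on $I$.

By Markov's inequality, $|Q_k-\phi|\le C2^{-k\kappa/2}$ outside a subset of $I$ of measure $C2^{-k\kappa/2}$. The Remez inequality then gives $\sup_I|Q_{k+1}-Q_k|\le C2^{-k\kappa/2}$. So $Q_k$ converges uniformly at a geometric rate, necessarily to $\phi$. By the converse part of Bernstein's theorem, $\phi$ is analytic on $I$. □

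### 5.2 Three lemmas for the construction

Write $\operatorname{osc}h=\sup_Jh-\inf_Jh$. If $S$ is the sum of the logarithms of the first $i$ factors in a list, then
$$\sup_J|\log(g_i/g)|\le\operatorname{osc}(S-\phi).\tag{6}$$
This holds because the continuous log ratio of two densities vanishes somewhere. Let $U_\eta$ be the set of complex points within distance $\eta$ of $J$.

The first lemma uses only factors close to 1.

**Lemma 4** *Fix $0<\eta\le\alpha/4$. Let $h=\phi+E$, where $\|\phi\|_{C^s(J)}\le1$, and $E$ is real on $J$, analytic on $U_\eta$ and bounded there by $H\ge2$. For each integer $d\ge C\log H$ there are factors $f_1,\dots,f_l$, with $l\le e^{Cd}$ and $|f_i-1|\le1/2$ on $U_\eta$, such that*
$$\operatorname{osc}\Bigl(\sum_{i\le k}\log f_i-\frac kl\,h\Bigr)\le C\|\phi\|_{C^s}d^{-s}+e^{-cd}\qquad(0\le k\le l).$$
*The constants depend only on $s,J,\eta$.*

*Proof* Apply the theorems of Jackson and Bernstein in the variable $e^{-t}$. This gives $q(t)=\sum_{j=0}^dq_je^{-jt}$ with
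$$\sup_J|h-q|\le C\|\phi\|_{C^s}d^{-s}+CHe^{-2cd}.$$
We may assume $H\le e^d$. Since $\sup_J|q|\le CH$, we then have $\sum|q_j|\le\Lambda:=e^{C'd}$ for a constant $C'\ge1$.

Put $\rho(x)=2\Lambda+\sum_{j\le\min(x,d)}q_j$, so that $\Lambda\le\rho\le3\Lambda$. As $\int_j^\infty te^{-xt}\,\mathrm dx=e^{-jt}$,
$$\int_0^\infty te^{-xt}\rho(x)\,\mathrm dx=2\Lambda+q(t).$$
Let $M=\lceil\Lambda^2\rceil$. For $1\le j\le M^2$, put
$$x_j=j/M,\qquad\lambda_j=\frac1M\int_{x_j-1/M}^{x_j}\rho\ \le\ \frac{3\Lambda}{M^2}.$$
Uniformly on $J$,
$$\sum_{j\le M^2}\log(1+\lambda_jte^{-x_jt})=\frac{2\Lambda+q(t)}M+O(\Lambda/M^2).$$
Indeed, replacing $x$ by $x_j$ in the integral costs $O(\Lambda/M^2)$. Stopping the integral at $M$ costs $O(\Lambda e^{-\alpha M}/M)$, and linearizing the logarithms costs $O(\Lambda^2/M^3)$.

Repeat this cycle of factors $M$ times, so that $l=M^3$. The accumulated error is $O(\Lambda/M)=O(1/\Lambda)$, and an incomplete cycle also contributes $O(\Lambda/M)$. Thus the $k$th partial sum equals $(k/l)q$ plus a constant, up to $O(1/\Lambda)$. For $d\ge C\log H$ with $C$ large, this gives the stated bound, after decreasing $c$ if necessary. It also gives $|\lambda_jze^{-x_jz}|\le1/2$ on $U_\eta$. □

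The next lemma is the main step. For large $R$, put $v(t)=t-R^{-1}\log t$. Then
$$1+e^{R(\sigma-v(t))}=1+e^{R\sigma}te^{-Rt}$$
is a factor for every real $\sigma$.

**Lemma 5** *There are $R_0,\delta_0,c,C>0$, depending only on $J$, with the following property. Let $R\ge R_0$, and let $N\ge R^2$ be an integer. Let $\psi$ be entire and real on the real line, with*
$$|\psi'|+|\psi''|\le\delta_0N\quad\text{on }|\operatorname{Im}v|\le2\pi/R.\tag{7}$$
*Then there are $x_*\in(0,C]$, a power of two $m\le N$, and points $\sigma_1<\dots<\sigma_m$ with gaps at most $C/m$, such that on $J$*
$$\sum_{j=1}^m\log\bigl(1+e^{R(\sigma_j-v(t))}\bigr)+N\log(te^{-x_*t})=\psi(v(t))+E(t)+\mathrm{const}+O\bigl(Re^{-cN/R^2}\bigr).\tag{8}$$
*Here $E$ is real on $J$, analytic on $U_{\alpha/4}$, and bounded there by $CNe^{-cR}$.*

*Proof* *Step 1: the points.* Put $y=\pi/R$ and $\sigma_+=2\beta$. For large $R$, the map $v(t)$ has an analytic inverse $t(v)$ on a fixed complex neighbourhood of $[\alpha/16,3\beta]$. The function $t(v)-v$ and its first two derivatives are $O(1/R)$ there. Define
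$$\Psi(v)=\psi(v)-N\log t(v)+Nx_*t(v),$$
$$\Theta(\sigma)=\frac{\Psi(\sigma+\mathrm iy)-\Psi(\sigma-\mathrm iy)}{2\pi\mathrm i}=\frac1{2\pi}\int_{-y}^y\Psi'(\sigma+\mathrm i\tau)\,\mathrm d\tau .$$
The function $\Theta$ is real for real $\sigma$.

The equation $\Theta(\sigma_+)=0$ is linear in $x_*$. We take its solution, which is $x_*=1/(2\beta)+O(\delta_0+1/R)$. For $\alpha/16\le\operatorname{Re}v\le3\beta$ and $|\operatorname{Im}v|\le2y$, it follows that
$$\frac{\Psi'(v)}N=\frac1{2\beta}-\frac1{\operatorname{Re}v}+O(\delta_0+1/R),\qquad\frac{\Psi''(v)}N=\frac1{(\operatorname{Re}v)^2}+O(\delta_0+1/R).\tag{9}$$
Subtracting a real constant from $\Psi$, we may assume $|\Psi|\le CN$ there. With $\delta_0$ small and $R_0$ large, (9) gives
$$\operatorname{Re}\Theta'\ge cN/R,\qquad|\Theta'|\le CN/R\tag{10}$$
for $\alpha/8\le\operatorname{Re}\sigma\le2\beta$ and $|\operatorname{Im}\sigma|\le y/2$.

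By (9), we also have $-\Theta(\alpha/8)\ge-2\Theta(\alpha/2)\ge2$. So we can choose $\sigma_-\in[\alpha/8,\alpha/2]$ for which $m=-\Theta(\sigma_-)$ is a power of two. Let $\sigma_1,\dots,\sigma_m$ be the points of $(\sigma_-,\sigma_+)$ at which $\Theta\in\mathbb Z+\frac12$. By (10), $m$ is of order $N/R$ and the gaps are at most $C/m$. For large $R_0$ we have $m\le N$.

*Step 2: an integral for the sum.* Let $S(v)=\sum_j\log(1+e^{R(\sigma_j-v)})$. Fix a real $v\in v(J)$ and put $L(\sigma)=(1+e^{R(v-\sigma)})^{-1}$. Then
$$S'(v)=-R\sum_jL(\sigma_j),\qquad L'(\sigma)=\frac R{4\cosh^2(R(\sigma-v)/2)}.$$
The function $\lfloor\Theta+\frac12\rfloor$ rises from $-m$ to $0$ by unit jumps at the $\sigma_j$. Away from these points it equals $\Theta-\pi^{-1}\operatorname{Im}Z$, where $Z=\log(1+e^{2\pi\mathrm i\Theta})$ with the principal branch. Integration by parts gives
$$S'(v)=R\int_{\sigma_-}^{\sigma_+}L'\Theta\,\mathrm d\sigma-\frac R\pi\operatorname{Im}\int_{\sigma_-}^{\sigma_+}L'Z\,\mathrm d\sigma-RmL(\sigma_-).\tag{11}$$

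*Step 3: the first term.* For $\zeta=\sigma\pm\mathrm iy$, we have $L'(\sigma)=-R/\{4\sinh^2(R(\zeta-v)/2)\}$. Consider the integral
$$\frac1{2\pi\mathrm i}\oint\frac{R^2\,\Psi(\zeta)}{4\sinh^2(R(\zeta-v)/2)}\,\mathrm d\zeta$$
taken anticlockwise around $[\sigma_-,\sigma_+]\times[-y,y]$. Its horizontal sides contribute exactly the first term of (11). The only pole inside is $\zeta=v$, with residue $\Psi'(v)$. So the first term is $\Psi'(v)$ minus the contributions of the two vertical sides.

*Step 4: the second term.* By (10), $\operatorname{Im}\Theta(\sigma+\mathrm i\tau)\ge cN\tau/R$ for $0<\tau\le y/2$. Hence $Z$ is analytic there, and has only logarithmic singularities on the real segment. The function $L'$ has no pole in this region. We may therefore move the path to the other three sides of $[\sigma_-,\sigma_+]\times[0,y/2]$.

On the top side, $|Z|\le Ce^{-cN/R^2}$ and $\int|L'|\le C$. This side contributes $O(Re^{-cN/R^2})$ to (11).

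On the vertical sides $Z$ is bounded. Indeed, $\Theta(\sigma_\pm)$ are integers, and (10) gives $|\operatorname{Re}\Theta-\Theta(\sigma_\pm)|\le C\operatorname{Im}\Theta$ along these sides. So $1+e^{2\pi\mathrm i\Theta}$ stays away from zero.

*Step 5: the boundary terms.* We have shown that
$$S'(v)=\Psi'(v)+e(v)+O(Re^{-cN/R^2}),$$
where the real quantity $e(v)$ collects $-RmL(\sigma_-)$ and the vertical integrals from Steps 3 and 4. Write each imaginary part as the difference of an integral and its reflection, divided by $2\mathrm i$. Then $e$ extends analytically to the strip
$$\sigma_-+\alpha/8<\operatorname{Re}v<\sigma_+-\alpha/8,$$
since $v$ enters only through the explicit kernels. On this strip $|e|\le CNR^2e^{-R\alpha/8}\le CNe^{-cR}$. The strip contains $v(U_{\alpha/4})$ for large $R$. Integrating in $v$, with $E(t)=\int_{v(\alpha)}^{v(t)}e$, gives (8). □

In their natural order the corners would produce very large intermediate errors. The last lemma reorders them.

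**Lemma 6** *Let $m$ be a power of two, let $\sigma_1<\dots<\sigma_m$ have gaps at most $\delta$, and put $\ell_j(v)=\log(1+e^{R(\sigma_j-v)})$. There is a permutation $\varpi$ such that, for all real $v$ and all $k\le m$,*
$$\Bigl|\sum_{j\le k}\ell_{\varpi(j)}(v)-\frac km\sum_{j\le m}\ell_j(v)\Bigr|\le2Rm\delta .$$

*Proof* If $\xi$ has the standard logistic distribution, then $\ell_j(v)=R\,\mathbb E(\sigma_j-v-\xi/R)_+$. So it suffices to prove the bound $2m\delta$ for the functions $(\sigma_j-v)_+$. For a set $X$ of indices, put
$$T_X(v)=\sum_{j\in X}(\sigma_j-v)_+,\qquad\Delta_X=T_X-\frac{|X|}mT_{\{1,\dots,m\}}.$$
Say that $X$ has level $p$ if it contains exactly one index from each dyadic block of length $2^p$. The full set has level 0, and its $\Delta$ is zero.

Let $X$ have level $p$ and more than one element. Pair the two members of $X$ in each block of length $2^{p+1}$. The corresponding points bound disjoint intervals $[a,a']$ of length at most $2^{p+1}\delta$, and
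$$(a'-v)_+-(a-v)_+=\int_v^\infty1_{[a,a']}.$$
Going from right to left, give each length the sign opposite to the current running sum, choosing either sign when that sum is zero. All running sums then have modulus at most $2^{p+1}\delta$. For a plus sign put the index of $a'$ in $X'$ and that of $a$ in $X''$, and for a minus sign do the reverse. Both sets have level $p+1$, and $\|T_{X'}-T_{X''}\|_\infty\le2^{p+1}\delta$.

Each half therefore satisfies $\|\Delta\|_\infty\le\frac12\|\Delta_X\|_\infty+2^p\delta$. By induction, every set produced at level $p$ has $\|\Delta\|_\infty\le2^p\delta$.

Order the indices as the leaves of the resulting binary tree. An initial segment is a disjoint union of at most one set from each level. Its error is at most $\sum_{2^p\le m}2^p\delta\le2m\delta$. □

### 5.3 Upper bounds

*Proof of Theorem 1(a)* Lists shorter than $n$ are padded with zero weights. For bounded $n$, all the weights may be zero, so assume that $n$ is large. Let $C_1$ be a constant depending only on $J$, fixed at the end of the proof.

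Suppose first that $D\le C_1R_0$. Apply Lemma 4 with $E=0$ and $d=\lfloor c\log n\rfloor$, where $c$ is small enough that $l\le n$. By (6), every iterate has $\sup|\log(g_i/g)|\le2+o(1)<3$. The last has error $O((\log n)^{-s})$, as required.

Now suppose $D>C_1R_0$. With small constants $c_1,c_2\le1$, put
$$R=\min\bigl\{D/C_1,\ c_1\sqrt{n/\log n}\bigr\},\qquad\omega=c_2R\log n .$$
Then $R\ge R_0$, and $\omega$ is of order $d(n,D)$.

Extend $v\mapsto\phi(t(v))$ from $v(J)$ to the real line, with $C^s$ norm at most $C$. Let $\chi$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Let $\psi$ be the convolution of the extension with $\omega\chi(\omega\,\cdot)$. The standard estimates for such a kernel give
$$\sup_J|\psi(v(t))-\phi(t)|\le C\omega^{-s},$$
and $|\psi'|+|\psi''|\le C\omega^{2-s'}$ on the real line, where $s'=\min(s,1)$. Since $\psi$ has exponential type at most $\omega$,
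$$|\psi'|+|\psi''|\le C\omega^{2-s'}e^{2\pi\omega/R}=C\omega^{2-s'}n^{2\pi c_2}\quad\text{on }|\operatorname{Im}v|\le2\pi/R.\tag{12}$$
Choose $C_2$ so large that $Cne^{-cR}\le n^{-s}$ whenever $R\ge C_2\log n$, with $c,C$ as in Lemma 5.

*Case $R\ge C_2\log n$.* Take $N=\lfloor n/3\rfloor$, so that $N\ge R^2$. Since $\omega\le\sqrt{n\log n}$, (12) implies (7) provided $2\pi c_2<s'/2$. If $c_1$ is small, both $E$ and the remainder in (8) are $O(n^{-s})$. We use two lists: the $m$ corner factors, and the $N$ copies of $te^{-x_*t}$.

*Case $R<C_2\log n$.* Take $N=\lceil n^\epsilon\rceil$ with $\epsilon$ small; again $N\ge R^2$. Now $\omega=O(\log^2n)$, so (12) implies (7) provided $2\pi c_2<\epsilon$. The remainder in (8) is $O(n^{-s})$. We add a third list, given by Lemma 4 with $h=-E$, no Hölder part, $H=CN$ and $d=\lceil C\log H\rceil$. Its length is at most $n/3$ if $\epsilon$ is small. Its error is at most a negative power of $n$, and so is $o(\omega^{-s})$.

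In either case there are at most $n$ factors. The sum $S$ of all their logarithms satisfies $\operatorname{osc}(S-\phi)\le C\omega^{-s}$. By (6), this is the required bound on the final error.

It remains to order the factors. Order the corners by Lemma 6. Give the $k$th member of a list of length $l$ the time stamp $k/l$, and merge the lists in order of their stamps. When the latest stamp is $\theta$, the number of members used from a list of length $l$ is within 1 of $\theta l$.

The logarithm of any one factor has oscillation $O(R)$. So, for each list, the partial sum differs from $\theta$ times the full sum by $O(R)$ in oscillation. This follows from Lemma 6 for the corners and from Lemma 4 for the third list, and it is immediate for the identical factors. Every partial sum $S_i$ of the merged list therefore has $\operatorname{osc}(S_i-\theta S)=O(R)$.

Since $\operatorname{osc}\phi\le2$ and $\operatorname{osc}S\le3$ for large $n$, we obtain $\operatorname{osc}(S_i-\phi)<C_1R$ with a constant $C_1$ depending only on $J$. The other choices affect this bound only through how large $n$ must be. Finally $C_1R\le D$, and (6) completes the proof. □

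*Proof of Theorem 2(a) and the second half of Theorem 2(c)* We work in stages, with degrees $d_k=\lambda^k$ for a large integer $\lambda$. Suppose that $n_k$ factors from Lemma 4 have been used after stage $k$. Let $S_k$ be the sum of their logarithms, with $n_0=0$ and $S_0=0$. Then $S_k$ is analytic on $U_\eta$ and $|S_k|\le n_k$ there.

At stage $k+1$, apply Lemma 4 with $h=\phi-S_k$, $H=n_k+2$ and $d=d_{k+1}$. Inductively $n_k\le e^{2Cd_k}$, so the condition $d_{k+1}\ge C\log H$ holds if $\lambda$ is large. The lemma gives $\operatorname{osc}(S_k-\phi)\le Cd_k^{-s}$ for every $k$.

During stage $k+1$, each partial sum is within $Cd_{k+1}^{-s}$, in oscillation, of a convex combination of $S_k$ and $\phi$. Its error is thus at most $Cd_k^{-s}$. Throughout this stage $\log n\le2C\lambda d_k$, which proves (a).

If $\phi$ is analytic on $J$, choose $\eta$ so that it is analytic and bounded on $U_\eta$. Treat all of $\phi-S_k$ as the analytic part in Lemma 4, enlarging $H$ by a constant. The error during stage $k+1$ is then at most $Ce^{-cd_k}$, which is $O(n^{-\kappa})$ for some $\kappa>0$. □

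## 6 Discussion

On a compact interval, the accuracy of the best design for (1) is determined up to constants by (2). To guarantee error $\epsilon$ over $\mathcal G^s$, it is necessary and sufficient, up to constants, that
$$n\log n\ge\epsilon^{-2/s}\qquad\text{and}\qquad D\log n\ge\epsilon^{-1/s}.$$
No rule for choosing nodes or weights can remove the logarithmic worst-case rate while the recursion remains convergent.

Walker mentions averaging over several runs as a remedy for the instability of the density estimate. Inequality (4) is preserved by averaging. So the lower bound $c(n\log n)^{-s/2}$ for $g^\circ$ holds for the average of any number of runs of length $n$ from the same start.

The designs in Sect. 5.3 are built from the target. They show that the lower bounds cannot be improved, and are not offered as a practical inversion method. We have proved these upper bounds only on compact intervals away from the origin. The matching statement on $(0,\infty)$ remains open.
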